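# ITERATION BOUNDS FOR PRIMAL-DUAL INTERIOR POINT METHODS FOR SEMIDEFINITE OPTIMIZATION IN TERMS OF THE COMPLEMENTARITY DEFECT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a strictly feasible primal-dual pair of semidefinite optimization problems of order $n$, and let $d=n-\operatorname{rank}X^*-\operatorname{rank}S^*$ for a maximally complementary solution. We show that $d$ can replace $n$ in the leading power of the iteration bounds of two interior-point methods. Put $L=\log(64n/\varepsilon)$. The largest-step method needs $O(\sqrt{d+1}\,L+\sqrt{\kappa L})$ iterations, where $\kappa$ depends only on the scaled eigenvalues of the solution. The large-update method based on a hyperbolic kernel function, with fixed parameters and a suitable step-size, needs $O((d^\gamma+\log n)L+\kappa^\gamma L^{1-\gamma})$ iterations, where $\gamma$ is the exponent of $n$ in its known bound. Both bounds hold for every $\varepsilon\in(0,1]$. For methods that move along segments in a fixed narrow neighborhood of the central path, both terms of the first bound are attained. If $d$ is large enough and the central path satisfies a square-root error bound, every such method needs $\Omega(d^{1/4}\log(1/\varepsilon))$ iterations as $\varepsilon\to0$.

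**Keywords.** Complexity analysis; Interior point methods; Kernel function; Semidefinite optimization; Strict complementarity.

**2020 MSC.** 90C22, 90C51.

## 1. Introduction

Primal-dual interior point methods (IPMs) are the standard way to solve semidefinite optimization (SDO) problems accurately. For matrices of order $n$, small-update methods based on the Nesterov-Todd (NT) direction need $O(\sqrt n\log\frac n\varepsilon)$ iterations [14]. Large-update methods run faster but have weaker guarantees. Peng et al. [17] and Bai et al. [3] introduced kernel functions to narrow this gap, and they obtained the bound $O(\sqrt n\log n\log\frac n\varepsilon)$. Recently, Wu and Zhang [22] carried the hyperbolic kernel function of [6] from linear optimization (LO) to SDO. Their large-update bound is $O(pn^\gamma\log\frac n\varepsilon)$, where $p\ge2$ is the kernel parameter and
$$\gamma=\frac{p+2}{2(p+1)}.$$

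All these bounds charge a power of $n$ for each digit of accuracy. Yet in the second test family of [22], the iteration count grows only from 100 to 136 while $n$ grows from 10 to 200. This raises the question of which property of a problem determines the cost of a digit.

Several partial answers are known. Sonnevend et al. [19] related the iteration count for LO to a curvature integral, and Kakihara et al. [8] studied such integrals for SDO. For LO there are also bounds that do not depend on $\varepsilon$ [2, 12, 21]. For SDO, Luo et al. [10] proved local superlinear convergence under strict complementarity. This property is generic [1], but it can fail [16]. For linear complementarity problems, Monteiro and Wright [13] showed that its failure limits first-order IPMs to linear convergence. Higher-order local methods for SDO are developed in [11]. In another direction, Song and Zhang [18] recently replaced $\sqrt n$ by $\sqrt m$, up to logarithms, by changing the barrier; here $m$ is the number of constraints. For the logarithmic barrier, methods with short steps in the local metric cannot avoid the factor $\sqrt n$ [15].

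In this paper, we answer the question in terms of the *complementarity defect* $d$. It is the dimension of the common null space of a maximally complementary pair $(X^*,S^*)$, and it vanishes for LO. We define an effective dimension $\nu$ and prove that
$$0\le\nu\le\min\Big\{\frac n2,\ \frac d2+\frac\kappa L\Big\},\qquad L=\log\frac{64n}\varepsilon .$$
Here $\kappa$ is the logarithmic barrier evaluated at the positive scaled eigenvalues of $X^*$ and $S^*$. It involves no error bound constant, singularity degree or nondegeneracy measure. We then prove the following.

1. With a suitable step-size, the algorithm of [22] needs $O\big(\frac L\theta[(\tau+\theta^2\nu)^\gamma+\log(2+n\theta^2)]\big)$ iterations. Here $\tau\ge1$ is the threshold, $\theta\le\frac34$ is the update parameter, and the constant depends only on $p$ (Theorem 3.4).
2. The largest-step method needs at most $72\sqrt{\nu+1}\,L$ iterations (Theorem 3.6).
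3. Consider polygonal paths in a fixed narrow neighborhood of the central path, and let $d$ be large enough. The cost per digit is $\Omega(\sqrt d)$ on an explicit problem. It is asymptotically $\Omega(d^{1/4})$ on every problem whose central path satisfies a square-root error bound. Neither exponent can be improved (Section 4).

Neither algorithm needs to know $d$, $\kappa$ or $\nu$. The worst-case bounds are not improved, since $\nu$ can be of order $n$. To the best of our knowledge, however, no global iteration bound for SDO in terms of $d$ was known.

The main tool is a product of two complementary minors that is monotone along the central path. Its increase pays for the second-order term of each Newton step. The idea of comparing a search direction with a fixed partition comes from LO [2, 21], and that of measuring steps by the second-order term comes from [19].

Finally, we fix the notation. We write $\langle A,B\rangle=\operatorname{tr}(A^TB)$, $\|A\|$ for the Frobenius norm, and $A\circ B=\frac12(AB+BA)$. Scalar functions act on symmetric matrices through the eigenvalues. Standard facts on trace functions, interlacing and Schur complements can be found in [4]. The relation $a\lesssim b$ means that $a\le cb$ with $c$ depending only on $p$, and $a\asymp b$ means that $a\lesssim b\lesssim a$. Throughout, $n\ge2$ and $0<\varepsilon\le1$.

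## 2. Preliminaries

**2.1. The central path.** We consider the problems
$$(P)\ \ \min\{\langle C,X\rangle:\mathscr AX=b,\ X\succeq0\},\qquad (D)\ \ \max\{b^Ty:\mathscr A^*y+S=C,\ S\succeq0\},$$
and we assume that both are strictly feasible. Any two feasible pairs satisfy
$$\langle X-X',S-S'\rangle=0.\tag{2.1}$$
The $\mu$-center $(X(\mu),S(\mu))$ is the unique strictly feasible pair with $XS=\mu I$. As $\mu\to0$, it converges to an optimal pair $(X^*,S^*)$. This pair is maximally complementary, that is, its ranges contain those of every optimal pair [7, 9]. We put
$$d=n-\operatorname{rank}X^*-\operatorname{rank}S^*.$$

For an invertible $G$ and $\mu>0$, the scaling
$$(X,S)\mapsto\mu^{-1/2}(GXG^T,\ G^{-T}SG^{-1})\tag{2.2}$$
gives an equivalent problem in which all barrier parameters are divided by $\mu$. The NT scaling [14] chooses $G$ so that a given strictly feasible pair becomes $(V,V)$. Then $V^2$ is similar to $XS/\mu$. To *normalize at* $\mu$ means to scale the $\mu$-center to $(I,I)$.

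Every symmetric matrix is uniquely a sum $D_X+D_S$, where $D_X$ and $D_S$ are the scaled versions of some $\Delta X\in\ker\mathscr A$ and $\Delta S\in\operatorname{range}\mathscr A^*$. A search direction is specified by this sum, and $\langle D_X,D_S\rangle=0$. The next lemma is a standard majorization argument.

**Lemma 2.1.** *Let $V\succ0$ and $M(t)=V^2+tV\circ(D_X+D_S)+t^2D_X\circ D_S$. If $M(t)\succ0$ for $0\le t\le\alpha$, then $V+\alpha D_X\succ0$ and $V+\alpha D_S\succ0$. Moreover, for every convex $g$ on $(0,\infty)$,*
$$\sum_ig\big(\lambda_i((V+\alpha D_X)(V+\alpha D_S))\big)\le\operatorname{tr}g(M(\alpha)).$$

*Proof.* The symmetric part of $(V+tD_X)(V+tD_S)$ is $M(t)$. Hence the product is nonsingular on $[0,\alpha]$, and both factors stay positive definite. The product has real eigenvalues, so it is triangular in some orthonormal basis. In this basis, its eigenvalues at $t=\alpha$ are the diagonal entries of $M(\alpha)$. Jensen's inequality completes the proof. $\square$

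**2.2. Hyperbolic kernel function and its properties.** Fix $p\ge2$. The kernel function of [6, 22] is
$$\psi(t)=\frac{t^2-1}2+\frac ap\big(\coth^p(t)-\coth^p(1)\big),\qquad a=\frac{\sinh^2(1)}{\coth^{p-1}(1)}.$$
We also use $f(t)=t-1-\log t$. The corresponding barrier functions are
$$\Psi(X,S,\mu)=\operatorname{tr}\psi(V),\qquad F(X,S,\mu)=\operatorname{tr}f(V^2).$$
We have
$$\psi'(t)=t(1-\omega(t)),\qquad\omega(t)=\frac{a\coth^{p-1}(t)}{t\sinh^2(t)},$$
where $\omega>0$, $\omega'<0$ and $\omega(1)=1$. Define
$$g(u)=\psi(\sqrt u),\qquad z_s(t)=t\big(\omega(s)-\omega(st)\big).$$
Then $g'(t^2)=\frac12(1-\omega(t))$ and $t^2g''(t^2)=-\frac14t\omega'(t)$. In particular, $g$ is convex.

**Lemma 2.2.** *The following estimates hold uniformly for $t>0$ and $1\le s\le2$:*

(i) $z_s(t)\psi'(t)\gtrsim\psi'(t)^2$ *and* $|z_s(t)|+|t-1|+|t^{-1}-1|\lesssim|\psi'(t)|$;

(ii) $f(t^2)\lesssim\psi(t)\le\frac12\psi'(t)^2$ *and* $\psi(st)\lesssim\psi(t)+(s-1)^2$;

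(iii) $|g'(t^2)|+t^2g''(t^2)\lesssim\max\{1,t^{-p-2}\}\lesssim(1+\psi'(t)^2)^\gamma$.

*Proof.* Since $t\omega(t)$ decreases, $\psi''\ge1$. This gives $\psi\le\frac12(\psi')^2$. The other estimates follow by considering three ranges.

On $[\frac12,4]$, compactness and $\omega'<0$ give
$$\frac{z_s(t)}{t-1}\asymp\frac{\psi'(t)}{t-1}\asymp\frac{\psi(t)}{(t-1)^2}\asymp1.$$
The function $t^{p+2}\omega(t)$ extends analytically to $0$ with a positive value. Hence, for $t\le\frac12$,
$$-t\omega'(t)\asymp t^{-p-2},\qquad -z_s(t)\asymp-\psi'(t)\asymp t^{-p-1},\qquad\psi(t)\asymp t^{-p}.$$
For $t\ge2$, the function $t\omega'(t)$ is bounded, and $\omega(s)-\omega(st)\ge\omega(s)-\omega(2s)\gtrsim1$. Hence $z_s(t)\asymp\psi'(t)\asymp t$ and $\psi(t)\asymp t^2$. $\square$

**2.3. A monotone function along the central path.**

**Definition 2.3.** Let $\mathcal B$ be a subspace of $R^n$, and let the columns of $B$ and $N$ be orthonormal bases of $\mathcal B$ and $\mathcal B^\perp$. For $X,S\succ0$, define
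$$\Gamma(X,S)=\log\det(B^TX^{-1}B)+\log\det(N^TS^{-1}N),$$
where an empty determinant equals 1. We write $\Gamma(\mu)=\Gamma(X(\mu),S(\mu))$.

Under the scaling (2.2), we replace $\mathcal B$ by $G\mathcal B$. Then $\mathcal B^\perp$ becomes $G^{-T}\mathcal B^\perp$, and $\Gamma$ changes only by an additive constant. The function $\Gamma$ is convex, because the Schur complement $(B^TX^{-1}B)^{-1}$ is matrix concave in $X$.

**Lemma 2.4.** *For every subspace $\mathcal B$, every strictly feasible pair $(X,S)$ and all $\mu,\bar\mu>0$,*
$$(\bar\mu-\mu)\big(\Gamma(X,S)-\Gamma(\mu)\big)\le\bar\mu F(X,S,\bar\mu).$$
*In particular, $\Gamma(\mu)$ is a nonincreasing function of $\mu$.*

*Proof.* Normalize at $\mu$, so that $\mu=1$ and $\Gamma(\mu)=0$. Write $\Gamma=\Gamma(X,S)$ and $X_{BB}=B^TXB$, and similarly for the other blocks. By (2.1),
$$\operatorname{tr}X+\operatorname{tr}S=\operatorname{tr}(XS)+n.\tag{2.3}$$
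Jacobi's identity for complementary minors and the inequality $(X^{-1})_{BB}\succeq X_{BB}^{-1}$ give, respectively,
$$\Gamma=\log\frac{\det X_{NN}\det S_{BB}}{\det(XS)},\qquad\Gamma\ge-\log(\det X_{BB}\det S_{NN}).$$
Applying $t\ge1+\log t$ to the eigenvalues of these blocks, we obtain
$$\operatorname{tr}X_{NN}+\operatorname{tr}S_{BB}\ge\bar\mu\big(n+\Gamma+\log\det(XS/\bar\mu)\big),\qquad\operatorname{tr}X_{BB}+\operatorname{tr}S_{NN}\ge n-\Gamma.$$
Adding the two inequalities and using (2.3) proves the first claim. For the second, take $(X,S)$ to be the $\bar\mu$-center. $\square$

The next lemma shows that a large second-order term forces $\Gamma$ to increase.

**Lemma 2.5.** *Let the current pair be scaled to $(W,W)$, let $\Pi$ be the orthogonal projector onto the scaled subspace $\mathcal B$, and let $\Pi'=I-\Pi$. For a search direction $(D_X,D_S)$ and $\chi\in[0,1]$, put*
$$\xi=D_X+\chi\Pi',\qquad\eta=D_S+\chi\Pi,\qquad E=\|\xi\|^2+\|\eta\|^2.$$
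*Then*
$$D_X\circ D_S=\xi\circ\eta-\chi(\Pi\circ\xi+\Pi'\circ\eta),\qquad\|D_X\circ D_S\|\le\tfrac12E+\chi\sqrt{2E}.\tag{2.4}$$
*If a step of size $\alpha>0$ is strictly feasible and changes $\Gamma$ to $\Gamma_+$, then*
$$\chi(\Gamma_+-\Gamma)\ge\alpha\Big(\tfrac14E-\tfrac12\|D_X+D_S+\chi I\|^2-8\chi^2\|W^{-1}-I\|^2\Big).\tag{2.5}$$

*Proof.* Formula (2.4) follows from $\Pi\Pi'=0$. The gradient of $\Gamma$ at $(W,W)$ is $(-U,-U')$, where
$$U=W^{-1}B(B^TW^{-1}B)^{-1}B^TW^{-1}=W^{-1}-N(N^TWN)^{-1}N^T\succeq0,$$
and $U'$ is obtained by exchanging $B$ and $N$. Let $r=\|W^{-1}-I\|$. Interlacing, applied separately to the eigenvalues below and above 1, gives $\|(N^TWN)^{-1}-I\|\le r$. Hence $\|U-\Pi\|\le2r$. Since $\langle U,\Pi'\rangle\ge0$,
$$-\langle U,D_X\rangle\ge-\langle U,\xi\rangle\ge-\langle\Pi,\xi\rangle-2r\|\xi\|.$$
The same argument applies to $U'$ and $D_S$. By convexity,
$$\Gamma_+-\Gamma\ge\alpha\big(-\langle\Pi,\xi\rangle-\langle\Pi',\eta\rangle-2r\sqrt{2E}\big).$$
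From $\langle D_X,D_S\rangle=0$, we have
$$-\chi\big(\langle\Pi,\xi\rangle+\langle\Pi',\eta\rangle\big)=-\langle\xi,\eta\rangle=\tfrac12E-\tfrac12\|\xi+\eta\|^2.$$
Finally, $\xi+\eta=D_X+D_S+\chi I$ and $2\chi r\sqrt{2E}\le\frac14E+8\chi^2r^2$. This proves (2.5). $\square$

**2.4. The effective dimension.**

**Definition 2.6.** Let $0<\mu'<\mu$ and $\ell=\log(\mu/\mu')$. Write the eigenvalues of $X(\mu)^{-1}X(\mu')$ as $e^{-\ell q_i}$ with $q_1\le\dots\le q_n$. The *effective dimension* on $[\mu',\mu]$ is
$$\nu(\mu,\mu')=\sum_{i=1}^n\min\{q_i,1-q_i\}.$$

A direction in which $X$ stays constant has $q_i=0$, and one in which $S$ stays constant has $q_i=1$. Neither contributes to the sum.

**Lemma 2.7.** *We have $\ell\,\nu(\mu,\mu')=\min_{\mathcal B}\big(\Gamma(\mu')-\Gamma(\mu)\big)$ and $0\le\nu(\mu,\mu')\le n/2$.*

*Proof.* Normalize at $\mu$. The $\mu'$-center becomes $(A,e^{-\ell}A^{-1})$, where $A$ has eigenvalues $e^{-\ell q_i}$. If $\dim\mathcal B=r$, interlacing gives
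$$\Gamma(\mu')-\Gamma(\mu)\ge\ell\sum_{i\le r}q_i+\ell\sum_{i>r}(1-q_i)\ge\ell\,\nu(\mu,\mu').$$
Equality holds when $\mathcal B$ is spanned by the eigenvectors with $q_i\le\frac12$. Nonnegativity follows from Lemma 2.4, and the upper bound is immediate. $\square$

Let $\sigma_1,\dots,\sigma_n$ consist of the positive eigenvalues of $X(\mu)^{-1}X^*$, the positive eigenvalues of $S(\mu)^{-1}S^*$, and $d$ zeros. By (2.1), $\sum_i\sigma_i=n$. Define
$$\kappa(\mu)=\sum_{\sigma_i>0}f(\sigma_i)=d-\sum_{\sigma_i>0}\log\sigma_i.\tag{2.6}$$
For example, $\kappa(\mu)=O(n\log n)$ if the positive $\sigma_i$ are at least $n^{-O(1)}$.

**Theorem 2.8.** *With the convention $f(0)=+\infty$,*
$$\ell\,\nu(\mu,\mu')\le\sum_{i=1}^n\min\Big\{f(\sigma_i),\ \sigma_i+\frac\ell2\Big\}\le\frac{d\ell}2+\kappa(\mu).$$
*Moreover, $\limsup_{\mu\to0}\kappa(\mu)\le d$.*

*Proof.* Normalize at $\mu$, and let $A$ be as in Lemma 2.7. Applying (2.1) to $(X^*,S^*)$ and the $\mu'$-center gives
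$$\langle X^*,A^{-1}\rangle+\langle S^*,e^\ell A\rangle=n.$$
List first the positive eigenvalues of $X^*$ in decreasing order, then the $d$ zeros, and then the positive eigenvalues of $S^*$ in increasing order. Put $t_i=\ell\min\{q_i,1-q_i\}$. The inner product of two symmetric matrices is at least that of their oppositely ordered eigenvalues. Thus $\sum_i\sigma_ie^{t_i}\le n$, that is,
$$\sum_i\sigma_i(e^{t_i}-1)\le0.$$
The inequalities $f(\sigma_ie^{t_i})\ge0$ and $t_i\le\ell/2$ yield
$$t_i\le\sigma_i(e^{t_i}-1)+\min\{f(\sigma_i),\sigma_i+\ell/2\}.$$
Summing over $i$ proves the first claim.

For the second, return to the original coordinates and take $\mathcal B=\operatorname{range}X^*$. We have $(X(\mu)^{-1})_{BB}\succeq X(\mu)_{BB}^{-1}\to(X^*_{BB})^{-1}$, and similarly for $S$. Hence every positive $\sigma_i$ is at least $1-o(1)$, and (2.6) applies. $\square$

The first inequality of Theorem 2.8 shows that a very small positive eigenvalue costs essentially no more than a zero one. In the rest of the paper,
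$$L=\log\frac{64n}\varepsilon,\qquad\nu=\nu\Big(4,\frac\varepsilon{16n}\Big),\qquad\kappa=\kappa(4),\qquad\text{so that}\qquad\nu\le\frac d2+\frac\kappa L.\tag{2.7}$$

## 3. The algorithms and complexity results

**3.1. The method based on the kernel function.** The following is the algorithm of [22] with a different step-size. The constant $\alpha_0\in(0,\frac12]$ depends only on $p$ and is fixed in the proof of Lemma 3.3.

**Algorithm 3.1.**

**Input:** $\tau\ge1$, $\theta\in(0,\frac34]$, $\varepsilon$, and a strictly feasible pair with $\Psi(X,S,1)\le\tau$. Set $\mu:=1$.

**While** $n\mu\ge\varepsilon$ (outer iteration):

1. Set $\mu:=(1-\theta)\mu$.
2. **While** $\Psi(X,S,\mu)>\tau$ (inner iteration), compute the NT direction with $D_X+D_S=-\psi'(V)$, and set $(X,S):=(X,S)+\alpha(\Delta X,\Delta S)$, where
$$\alpha=\frac{\alpha_0}{\max\{1,\ \lambda_{\min}(V)^{-p-2},\ \|D_X\circ D_S\|^\gamma\}}.\tag{3.1}$$

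Since $\psi(t)\ge\frac12(t-1)^2$, the final duality gap is at most $(1+\sqrt{2\tau/n})^2\varepsilon$.

After a large update, $\Psi$ can be of order $n$ even on a trivial problem. We therefore measure proximity to an auxiliary parameter $s^2\mu$, which moves gradually from the old value of $\mu$ toward the new one. It is used only in the analysis. At the start of an outer iteration, put $s=(1-\theta)^{-1/2}\in(1,2]$. At each inner iteration, put
$$\chi=1-\omega(s),\qquad s_+^2=(1-\alpha\chi)s^2.$$
Note that $\chi\asymp s-1$ for $s\in[1,2]$. Define
$$W=V/s,\qquad\Omega=\operatorname{tr}\psi(W)=\Psi(X,S,s^2\mu),\qquad\delta=\|\psi'(W)\|.$$
In the NT scaling for the parameter $s^2\mu$, the current pair is $(W,W)$. The direction becomes $(\tilde D_X,\tilde D_S)=(D_X,D_S)/s$, and
$$\tilde D_X+\tilde D_S=-\chi W-z_s(W).\tag{3.2}$$

Fix a subspace $\mathcal B$, and let $E$ be the quantity of Lemma 2.5 for $W$, $(\tilde D_X,\tilde D_S)$ and $\chi$. Until $\alpha_0$ is fixed, all implied constants are independent of it.

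**Lemma 3.2.** *There are constants $c\in(0,1]$ and $c_1,c_2>0$, depending only on $p$, with the following property. For all sufficiently small $\alpha_0$, each inner iteration is strictly feasible, $1<s_+\le s$, and*
$$\chi_+\le(1-c\alpha)\chi,\tag{3.3}$$
$$\Omega_+\le\Omega-c\alpha\delta^2+c_1\alpha_0\alpha E,\tag{3.4}$$
$$\chi(\Gamma_+-\Gamma)\ge\alpha\big(\tfrac14E-c_2\delta^2\big).\tag{3.5}$$

*Proof.* We have $s^2-s_+^2=\alpha\chi s^2\lesssim\alpha_0(s^2-1)$, so $s_+>1$ for small $\alpha_0$. The derivative of $\chi$ with respect to $s^2$ is bounded below by a positive constant on $[1,4]$. This gives (3.3).

Let $Q=\tilde D_X\circ\tilde D_S$ and $w_0=\min\{1,\lambda_{\min}(W)\}$. By (3.1), $\alpha\lesssim\alpha_0w_0^{p+2}$ and $\alpha\|Q\|^\gamma\le\alpha_0$. Since $\frac1\gamma+\frac2{p+2}=2$, we obtain
$$\alpha w_0^{-p-2}\lesssim\alpha_0,\qquad\alpha^2\|Q\|\lesssim\alpha_0^2w_0^2.\tag{3.6}$$
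Put $\alpha'=\alpha/(1-\alpha\chi)\in[\alpha,2\alpha]$. By (3.2), the matrix of Lemma 2.1 satisfies
$$\frac{M(\alpha)}{1-\alpha\chi}=\frac{M_1+M_2}2,\qquad M_1=W^2-2\alpha'Wz_s(W),\qquad M_2=W^2+2\alpha\alpha'Q.$$
For an eigenvalue $w$ of $W$, Lemma 2.2 gives $|z_s(w)|/w\lesssim|g'(w^2)|\lesssim w_0^{-p-2}$. Hence, for small $\alpha_0$,
$$\tfrac12W^2\preceq M_1\preceq\tfrac32W^2,\qquad M_2\succeq\tfrac12w_0^2I.$$
The same holds for every smaller step. Lemma 2.1 now gives strict feasibility. Together with the convexity of $\operatorname{tr}g$, it also gives
$$\Omega_+\le\tfrac12\operatorname{tr}g(M_1)+\tfrac12\operatorname{tr}g(M_2).$$

The matrix $M_1$ commutes with $W$. By Taylor's formula and Lemma 2.2(iii),
$$g\big(w^2-2\alpha'wz_s(w)\big)\le\psi(w)-\alpha'z_s(w)\psi'(w)+O\big(\alpha^2w_0^{-p-2}z_s(w)^2\big).$$
By Lemma 2.2(i) and (3.6), it follows that $\Omega-\operatorname{tr}g(M_1)\gtrsim\alpha\delta^2$ for small $\alpha_0$.

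For $M_2$, let $\Lambda\lesssim w_0^{-p-4}$ be an upper bound for $g''$ on $[w_0^2/2,\infty)$. The function $\frac\Lambda2u^2-g(u)$ is convex there, and so is its trace. Therefore
$$\operatorname{tr}g(M_2)\le\Omega+2\alpha\alpha'\langle g'(W^2),Q\rangle+2\Lambda(\alpha\alpha')^2\|Q\|^2.$$
The matrix $g'(W^2)$ has Frobenius norm at most $\delta/(2w_0)$ and spectral norm $O(w_0^{-p-2})$. Using the decomposition (2.4), we get
$$\alpha^2|\langle g'(W^2),Q\rangle|\lesssim\alpha^2\big(w_0^{-p-2}E+w_0^{-1}\delta\sqrt E\big)\lesssim\alpha_0\alpha(E+\delta^2).$$
Also, (2.4) implies $\|Q\|^2\lesssim E(1+\|Q\|)$, as one sees by treating $E\le1$ and $E>1$ separately. Thus (3.6) gives
$$\Lambda\alpha^4\|Q\|^2\lesssim\alpha E\cdot\alpha w_0^{-p-2}\cdot\frac{\alpha^2(1+\|Q\|)}{w_0^2}\lesssim\alpha_0\alpha E.$$
These estimates prove (3.4) for small $\alpha_0$.

Finally, (3.2) and Lemma 2.2(i) give $\|\tilde D_X+\tilde D_S+\chi I\|+\|W^{-1}-I\|\lesssim\delta$. Hence (3.5) follows from (2.5). $\square$

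Let $\mu_j=(1-\theta)^j$ for $j\ge-1$. The $j$th outer iteration changes $\mu_{j-1}$ to $\mu_j$.

**Lemma 3.3.** *There is $\alpha_0>0$, depending only on $p$, such that the following holds for every $\mathcal B$. The number of inner iterations in the $j$th outer iteration satisfies*
$$K_j\lesssim R_j^\gamma+\log(2+n\theta^2),\qquad R_j=\tau+\theta\big(\Gamma(\mu_{j+1})-\Gamma(\mu_{j-2})\big).$$

*Proof.* Index the inner iterates by $k$, and suppose that the loop has not stopped at iterate $K$. Initially, $\Omega_0\le\tau$ and $\chi_0\lesssim\theta$. To distinguish it from the constant $\alpha_0$, write $\bar\alpha_k$ for the step-size used at iterate $k$. Put
$$e_k=\prod_{i<k}(1+c\bar\alpha_i),\qquad\Sigma_E=\sum_{k<K}e_k\bar\alpha_kE_k,\qquad\Sigma_\delta=\sum_{k<K}e_k\bar\alpha_k\delta_k^2.$$
From (3.4) and $\Omega_k\le\delta_k^2/2$, we have
$$e_{k+1}\Omega_{k+1}\le e_k\Omega_k-\tfrac c2e_k\bar\alpha_k\delta_k^2+2c_1\alpha_0e_k\bar\alpha_kE_k.$$
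Summation gives
$$\max_{k\le K}e_k\Omega_k+\Sigma_\delta\lesssim\tau+\alpha_0\Sigma_E.\tag{3.7}$$

Apply Lemma 2.4 to the $k$th iterate with $(\bar\mu,\mu)=(s_k^2\mu_j,\mu_{j+1})$, and to the initial iterate with $(\bar\mu,\mu)=(\mu_{j-1},\mu_{j-2})$. In both cases, $\bar\mu/|\bar\mu-\mu|\le1/\theta$. Since $F\lesssim\Psi$, we obtain
$$\theta(\Gamma_k-\Gamma_0)\lesssim R_j+\Omega_k.$$
By (3.3), the sequence $e_k\chi_k$ is nonincreasing. Hence (3.5) and summation by parts yield
$$\tfrac14\Sigma_E-c_2\Sigma_\delta\le\sum_{k<K}e_k\chi_k(\Gamma_{k+1}-\Gamma_k)\le\chi_0\max_{k\le K}(\Gamma_k-\Gamma_0)\lesssim R_j+\max_{k\le K}\Omega_k.$$
Combining this with (3.7) gives $\Sigma_E\lesssim R_j+\alpha_0\Sigma_E$. We now fix $\alpha_0$ so small that the last term can be absorbed. Then
$$\Sigma_E+\Sigma_\delta+e_K\Omega_K\lesssim R_j.\tag{3.8}$$

Let $Y_k=E_k+\delta_k^2$. By (3.1), (2.4) and Lemma 2.2(iii), $\bar\alpha_k\gtrsim(1+Y_k)^{-\gamma}$. If $Y_k\ge1$, then, since $\gamma\ge\frac12$,
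$$1\lesssim\bar\alpha_kY_k^\gamma\le(e_k\bar\alpha_kY_k)^\gamma(\bar\alpha_k/e_k)^{1-\gamma}.$$
Moreover, $\sum_k\bar\alpha_k/e_k\le\frac2c\sum_k(e_k^{-1}-e_{k+1}^{-1})\le\frac2c$. By Hölder's inequality and (3.8), there are $O(R_j^\gamma)$ such steps.

Every other step has $\bar\alpha_k\gtrsim1$, so there are $O(\log e_K)$ of them. By Lemma 2.2(ii), (3.8) and $\chi_K\le\chi_0/e_K$,
$$1\le\tau<\operatorname{tr}\psi(s_KW_K)\lesssim\Omega_K+n\chi_K^2\lesssim\frac{R_j+n\theta^2}{e_K}.$$
Thus $\log e_K\lesssim R_j^\gamma+\log(2+n\theta^2)$, which completes the proof. $\square$

**Theorem 3.4.** *The total number of inner iterations of Algorithm 3.1 is*
$$O\Big(\frac L\theta\big[(\tau+\theta^2\nu)^\gamma+\log(2+n\theta^2)\big]\Big),$$
*where the constant depends only on $p$.*

*Proof.* The number $J$ of outer iterations is at most $L/\theta$. Also, $\mu_{-1}\le4$ and $\mu_{J+1}\ge\varepsilon/(16n)$. Choose the minimizing subspace of Lemma 2.7 for the interval $[\varepsilon/(16n),4]$. By the monotonicity of $\Gamma(\mu)$,
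$$\sum_{j=1}^JR_j\le J\tau+3\theta\nu L\le\frac L\theta(\tau+3\theta^2\nu).$$
The result follows from Lemma 3.3 and $\sum_jR_j^\gamma\le J^{1-\gamma}(\sum_jR_j)^\gamma$. $\square$

For fixed $p$, substituting $\nu\le n/2$ recovers both the large-update and the small-update bound of [22].

**3.2. The largest-step method.** To obtain the exponent $\frac12$, we use the logarithmic kernel function with full steps and an adaptive $\theta$. This is a version of the largest-step method [5, 20]. Put $\beta=1/100$.

**Algorithm 3.5.**

**Input:** $\varepsilon$ and a strictly feasible pair with $\mu=\langle X,S\rangle/n=1$ and $\|V^2-I\|\le\beta$.

**While** $n\mu\ge\varepsilon$:

1. Find the largest $\theta\in[0,\frac12]$ for which the NT direction with $D_X+D_S=(1-\theta)V^{-1}-V$ satisfies $\|D_X\circ D_S\|\le\beta(1-\theta)$.
2. Set $(X,S):=(X,S)+(\Delta X,\Delta S)$ and $\mu:=(1-\theta)\mu$.

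The direction is affine in $\theta$, so one iteration needs one Newton matrix and two right-hand sides.

**Theorem 3.6.** *All points on the segments traversed by Algorithm 3.5 are strictly feasible and satisfy $\|V^2-I\|\le\beta$ with respect to $\mu=\langle X,S\rangle/n$. The algorithm stops after at most $72\sqrt{\nu+1}\,L$ iterations.*

*Proof.* For $\theta=0$, we have $\|D_X\circ D_S\|\le\frac12\|V^{-1}-V\|^2<\beta$. Thus the chosen $\theta$ is positive. For $0\le t\le1$,
$$M(t)-(1-t\theta)I=(1-t)(V^2-I)+t^2D_X\circ D_S.$$
The right-hand side has trace zero and norm at most $\beta(1-t\theta)$. Lemma 2.1, applied to $u\mapsto(u-1+t\theta)^2$, proves the first claim by induction.

Choose $\mathcal B$ as in Theorem 3.4, and apply Lemma 2.5 with $W=V$, $\chi=\theta$ and $\alpha=1$. Both $\|V-I\|$ and $\|V^{-1}-I\|$ are at most $0.51\beta$. Hence
$$\|D_X+D_S+\theta I\|\le1.02\beta,\qquad\theta(\Gamma_+-\Gamma)\ge\tfrac14E-2\beta^2.\tag{3.9}$$

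Call a step short if $\theta\le1/40$, and long otherwise. In a short step, the maximality of $\theta$ gives $\|D_X\circ D_S\|=\beta(1-\theta)\ge\beta/2$. By (2.4), this forces $E\ge\beta/2$. Thus (3.9) gives
$$\Gamma_+-\Gamma\ge10^{-3}/\theta\quad\text{for short steps},\qquad\Gamma_+-\Gamma\ge-0.008\quad\text{for long steps}.$$
The final value of $\mu$ is at least $\varepsilon/(2n)$, so $\sum\theta\le L$. In particular, there are at most $40L$ long steps.

Every iterate has $F(X,S,\mu)\le\beta^2$. Compare the first iterate with the $4$-center and the last with the $\varepsilon/(16n)$-center. By Lemma 2.4, the total increase of $\Gamma$ is at most $\nu L+2\beta^2$. Therefore
$$\sum_{\text{short}}\frac1\theta\le10^3\big(\nu L+2\beta^2+0.32L\big)\le10^3(\nu+1)L.$$
By the Cauchy-Schwarz inequality, there are at most $32\sqrt{\nu+1}\,L$ short steps. $\square$

**3.3. Bounds in terms of the defect.**

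**Corollary 3.7.** (i) *Algorithm 3.5 needs $O(\sqrt{d+1}\,L+\sqrt{\kappa L})$ iterations, with an absolute constant.*

(ii) *For fixed $p$, $\theta$ and $\tau$, Algorithm 3.1 needs*
$$O\big((d^\gamma+\log n)L+\kappa^\gamma L^{1-\gamma}\big)$$
*inner iterations. If it is continued indefinitely, then all but finitely many outer iterations contain $O(d^\gamma+\log n)$ inner iterations. The constants depend only on $p$, $\theta$ and $\tau$.*

*Proof.* The total bounds follow from (2.7) and Theorems 3.4 and 3.6. For the remaining claim, choose $\mathcal B$ in Lemma 3.3 to be the minimizing subspace for $[\mu_{j+1},\mu_{j-2}]$. By Theorem 2.8,
$$\Gamma(\mu_{j+1})-\Gamma(\mu_{j-2})\le\tfrac32d\log4+d+1$$
for all sufficiently large $j$. $\square$

**Remark 3.8.** Suppose that $d=0$, which holds generically [1] and for the diagonal test problems of [22]. Fix $p$ and $\tau$, and let $n$ be large. Then the large-update method eventually needs $O(\log n)$ Newton steps per digit. The small-update method with $\theta=1/\sqrt n$ needs $\Omega(\sqrt n)$ steps per digit for any step-size rule. Indeed, $\Psi\le\tau$ forces $\langle X,S\rangle/(n\mu)=1+O(n^{-1/2})$, so one pair survives only $O(1)$ updates. On these problems, the high-accuracy bounds rank the two methods in the order observed in practice.

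## 4. Lower bounds and examples

Call $\langle X,S\rangle/n$ the *level* of a feasible pair. By (2.1), the level is affine along feasible segments. Let $\mathcal N(\tau)$ be the set of strictly feasible pairs with $F(X,S,\langle X,S\rangle/n)\le\tau$.

In this section, $\tau>0$ is fixed, and implied constants depend only on $\tau$ unless stated otherwise. We bound the number of segments of any polygonal path in $\mathcal N(\tau)$, however its directions are computed. This covers Algorithm 3.5. It does not cover large-update methods, whose inner iterates may leave $\mathcal N(\tau)$.

For $\mu>0$ and $0<\rho<1$, let $A$ be a symmetric matrix similar to $X(\mu)^{-1}X(\rho\mu)$, and put
$$H(\mu,\rho)=(1+\rho)I-A-\rho A^{-1}.$$

**Lemma 4.1.** *There is $h_\tau>0$, depending only on $\tau$, such that $\|H(\mu,\rho)\|\le h_\tau$ whenever a segment in $\mathcal N(\tau)$ joins the levels $\mu$ and $\rho\mu$.*

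*Proof.* Take $(X,S)\in\mathcal N(\tau)$ and normalize at its level. By (2.3),
$$\operatorname{tr}f(X)+\operatorname{tr}f(S)=F(X,S,1)\le\tau.$$
Hence there is $r=r(\tau)\ge1$ such that $r^{-1}I\preceq X\preceq rI$ and $\|X-I\|\le r$. The same holds for $S$.

Now normalize at the level of the midpoint of the segment. If $X'$ is a primal endpoint, then $X'$ is at most twice the midpoint, so $X'\preceq2rI$. The center $X''$ at the level of this endpoint satisfies $X''\preceq rX'\preceq2r^2I$. Therefore $\|X'-X''\|\le2r^3$.

Let $(\hat X,\hat S)$ be the average of the centers at the two endpoint levels. We have shown that $\|\hat X-I\|\le3r^3$, and likewise $\|\hat S-I\|\le3r^3$. Thus $\|\hat X\hat S-I\|=O(1)$. The matrix $\hat X\hat S-I$ is similar to
$$\frac{(I+A)(I+\rho A^{-1})}{2(1+\rho)}-I=-\frac{H(\mu,\rho)}{2(1+\rho)}.$$
The Euclidean norm of the eigenvalues of a matrix is at most its Frobenius norm, so the lemma follows. $\square$

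**Example 4.2.** For $1\le k\le n-2$ and $h\ge0$, minimize $z$ over the matrices
$$X=\begin{pmatrix}1&x\\x&z\end{pmatrix}\oplus(x+h)I_k\oplus I_{n-k-2}\succeq0.$$
Minimizing $z/\mu-\log\det X$ gives the central path
$$x(\mu)=\tfrac12\big(\sqrt{2k\mu+h^2}-h\big),\qquad z(\mu)=x(\mu)^2+\mu.$$
The limit of $S(\mu)=\mu X(\mu)^{-1}$ has rank one. Hence $d=k$ if $h=0$, and $d=0$ if $h>0$.

In the second case, $k$ of the numbers $\sigma_i$ equal $h/(x(\mu)+h)$, two equal $z(\mu)/\mu\ge1$, and the rest equal 1. For $h^2=k\varepsilon/(8n)$, formula (2.6) gives
$$\kappa\le k\log\frac{\sqrt{1+e^L}+1}2\le kL.$$

**Theorem 4.3.** *In Example 4.2, let $h^2\le k\varepsilon/(8n)$, and let $k$ exceed a constant depending on $\tau$. Every polygonal path in $\mathcal N(\tau)$ from level $1$ to level $\varepsilon/n$ has $\Omega(\sqrt k\,L)$ segments.*

*Proof.* By passing to a subpath, we may assume that all levels are at least $\varepsilon/n$. Consider a segment from level $\mu$ to level $\rho\mu<\mu$. Since $h^2\le2k\rho\mu$,
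$$x(\mu)-x(\rho\mu)=\frac{k\mu(1-\rho)}{\sqrt{2k\mu+h^2}+\sqrt{2k\rho\mu+h^2}}\ge\tfrac12\sqrt{k\mu}\,(1-\sqrt\rho).$$
The leading $2\times2$ block of $X(\mu)^{-1}X(\rho\mu)$ has determinant $\rho$ and trace $1+\rho+(x(\mu)-x(\rho\mu))^2/\mu$. So $H(\mu,\rho)$ has the eigenvalue $-(x(\mu)-x(\rho\mu))^2/\mu$. Lemma 4.1 gives $k(1-\sqrt\rho)^2\le4h_\tau$.

For $k\ge16h_\tau$, each segment therefore decreases the logarithm of the level by $O(k^{-1/2})$. The total decrease is $\log(n/\varepsilon)=\Omega(L)$. $\square$

For $h=0$, this is the bound $\Omega(\sqrt d\,L)$, on one problem and for all $\varepsilon$. For $h^2=k\varepsilon/(8n)$, it gives $\Omega(\sqrt{\kappa L})$ on a problem with $d=0$. Thus both terms in Corollary 3.7(i) are attained.

The next theorem applies to every problem whose central path satisfies a square-root error bound.

**Theorem 4.4.** *Suppose that the distance from $(X(\mu),S(\mu))$ to the optimal set is $O(\sqrt\mu)$ as $\mu\to0$, with a constant that may depend on the problem. Let $d$ exceed a constant depending on $\tau$. Then every polygonal path in $\mathcal N(\tau)$ from level $1$ to level $\varepsilon/n$ has at least*
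$$c_\tau d^{1/4}\log\frac1\varepsilon-K_0$$
*segments, where $c_\tau>0$ depends only on $\tau$, and $K_0$ is independent of $\varepsilon$ and of the path.*

*Proof.* Use an orthonormal basis with blocks $B,T,N$, which span $\operatorname{range}X^*$, $\ker(X^*+S^*)$ and $\operatorname{range}S^*$, respectively. Let $X(\mu)=G(\mu)G(\mu)^T$ be the Cholesky factorization. Here $G$ is lower triangular, with diagonal blocks $G_B,G_T,G_N$. Since $S(\mu)=\mu G^{-T}G^{-1}$,
$$G_BG_B^T=X_{BB},\quad\mu G_N^{-T}G_N^{-1}=S_{NN},\quad G_TG_T^T\preceq X_{TT},\quad\mu G_T^{-T}G_T^{-1}\preceq S_{TT}.$$
The blocks $X_{BB}$ and $S_{NN}$ have positive definite limits. The $TT$ blocks of all optimal pairs vanish, so $X_{TT}$ and $S_{TT}$ are $O(\sqrt\mu)$. Hence $G_B$, $\mu^{-1/4}G_T$ and $\mu^{-1/2}G_N$ are bounded and have bounded inverses. They are semialgebraic functions of $\mu$, so they converge to invertible matrices.

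Fix $\rho\in[\frac14,1)$. We may take $A=RR^T$ with $R=G(\mu)^{-1}G(\rho\mu)$. By (2.3), $\operatorname{tr}A\le2n$, so $R$ is bounded. As $\mu\to0$, every limit point of $R$ has the form
$$R=\begin{pmatrix}I&0&0\\Y&\rho^{1/4}I&0\\ \ast&Z&\rho^{1/2}I\end{pmatrix},\qquad R^{-1}=\begin{pmatrix}I&0&0\\-\rho^{-1/4}Y&\rho^{-1/4}I&0\\ \ast&-\rho^{-3/4}Z&\rho^{-1/2}I\end{pmatrix}.$$
The corresponding limit $H$ of $H(\mu,\rho)$ satisfies
$$-H_{BB}\succeq\sqrt\rho\,Y^TY,\qquad-H_{NN}\succeq ZZ^T,\qquad H_{TT}=(1-\sqrt\rho)^2I_d-YY^T-\rho^{-1/2}Z^TZ.$$
Consequently,
$$(1-\sqrt\rho)^2\sqrt d\le\|H_{TT}\|+\rho^{-1/2}\big(\|H_{BB}\|+\|H_{NN}\|\big)\le3\|H\|.$$

For $\sqrt d\ge16h_\tau$, choose $\rho$ by $(1-\sqrt\rho)^2=4h_\tau/\sqrt d$. Then $\|H(\mu,\rho)\|>h_\tau$ for all sufficiently small $\mu$. Lemma 4.1 applies to every subsegment of the path. So, below some fixed level, no segment can multiply the level by $\rho$ or less. Since $\log(1/\rho)=O(d^{-1/4})$, the theorem follows. $\square$

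**Example 4.5.** The exponent $\frac14$ in Theorem 4.4 cannot be increased. Take the direct sum of $d$ copies of Example 4.2 with $n=3$, $k=1$ and $h=0$. It has order $3d$ and defect $d$, and it satisfies the error bound.

Start Algorithm 3.5 at the $1$-center. By the uniqueness of the search direction, all iterates and directions consist of $d$ equal blocks. Using orthogonality in each block and (3.9), we get
$$\|D_X\circ D_S\|\le\frac{\|D_X+D_S\|^2}{2\sqrt d}\le3\theta^2\sqrt d+2\beta^2.$$
The left-hand side is at least $\beta/2$ unless $\theta=\frac12$. Thus $\theta=\Omega(d^{-1/4})$ at every step, and the algorithm needs $O(d^{1/4}L)$ iterations.

## 5. Conclusions

We bounded the iteration counts of a kernel-based method and of the largest-step method by an effective dimension. As the accuracy increases, this dimension is asymptotically at most half the complementarity defect. For path following in a fixed narrow neighborhood, with $d$ large enough and under a square-root error bound, the best asymptotic cost per digit lies between the orders $d^{1/4}$ and $d^{1/2}$, regardless of $n$. Both orders occur.

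Two questions remain open. The first is whether the exponent $\gamma$ in Theorem 3.4 is sharp for large updates, and how the constant depends on $p$. The second is what replaces Theorem 4.4 when the central path converges more slowly than $\sqrt\mu$.
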